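# Measuring the Largest Spike of Adam: Exact Tails and the Threshold for $L_p$ Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is known to converge under the assumptions commonly made for stochastic gradient descent (SGD): smoothness and the ABC inequality, which controls only two moments of the noise. The proof of $L_1$ convergence shows that the largest gradient norm along the whole trajectory has a finite mean. It leaves open how this maximum is distributed, and whether Adam converges in any stronger sense.

In this paper, we determine the worst-case tail of this maximum for the schedules $\eta_t=t^{-1/2-\delta}$ and $\beta_{2,t}=1-t^{-\gamma}$, where $0<\delta\le\frac12$ and $\gamma>\frac12-\delta$. For $\gamma<1+2\delta$, the tail is lighter than every Gaussian tail, even if the noise has no moment beyond the second, and we find its exact exponent. For $\gamma=1+2\delta$, it is $\exp(-\Theta(R^2/\ln R))$. For $\gamma>1+2\delta$, it is a power law of index $p^*=2(\gamma-1)/(\gamma-1-2\delta)$. All bounds are attained on a quadratic loss. We also prove that the last-iterate gradient converges in $L_p$ on every problem if and only if $p<p^*$, where $p^*=\infty$ for $\gamma\le1+2\delta$.

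## 1 Introduction

Adam (Kingma & Ba, 2015) is a standard optimizer in deep learning, and its theory has gradually reached the generality available for SGD. Jin et al. (2024) established almost sure and $L_1$ convergence of its last iterate under $L$-smoothness and the ABC inequality (Khaled & Richtárik, 2023). Their result covers $\eta_t=t^{-1/2-\delta}$ and $\beta_{2,t}=1-t^{-\gamma}$ with $1<\gamma\le1+2\delta$. Its $L_1$ part rests on the estimate
$$\mathbb E\Big[\sup_{t\ge1}\|\nabla f(w_t)\|\Big]<\infty .$$

In this paper, we study the random variable inside this expectation. *How likely is Adam ever to produce a gradient spike of size $R$, and for which $p$ can $L_1$ convergence be upgraded to $L_p$ convergence?*

For SGD, one large stochastic gradient produces one large step, so nothing beyond $p=2$ is possible. Adam's step at time $t$ is at most of order $t^{(\gamma-1)/2-\delta}$. This does not settle the question, because these bounds are not summable, the normalized steps are biased, and the noise variance may grow with the loss.

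We answer both questions with matching upper and lower bounds. The boundary $\gamma=1+2\delta$, which Jin et al. (2024) use to make the adaptive learning rates monotone, turns out to be a phase transition. Below it, Adam turns finite-variance noise into spikes with lighter-than-Gaussian tails. Above it, the spikes can follow a power law, and high moments of the gradient can fail to converge. Table 1 compares our results with earlier ones.

**Table 1: Comparison of guarantees for Adam.**

| Reference | Noise assumption | Schedule | All-time largest gradient | Last-iterate convergence in mean |
|---|---|---|---|---|
| He et al. (2023) | Bounded stochastic gradients | $\gamma>\frac12-\delta$ | Bounded by assumption | Yes |
| Jin et al. (2024) | ABC | $1<\gamma\le1+2\delta$ | Finite mean | $L_1$ |
| Jin et al. (2026a) | Bounded variance | $\beta_2=1-1/T$ | Finite horizon only | Finite horizon only |
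| **This paper** | ABC | $\gamma>\frac12-\delta$ | Exact worst-case tail | $L_p$ if and only if $p<p^*$ |

### 1.1 Related Works

We group earlier results by their assumptions on the stochastic gradients.

**Bounded Stochastic Gradients:** He et al. (2023) prove last-iterate convergence when $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and $\sum\eta_t(1-\beta_{2,t})<\infty$. For power schedules, this is exactly the range we consider. Their boundedness assumption excludes gradient spikes from the outset.

**Fourth Moments:** Barakat & Bianchi (2021) and Gadat & Gavra (2022) prove almost sure convergence of related adaptive methods for coercive losses and noise with four moments. These theorems do not describe the tail of the running maximum.

**ABC Inequality:** Jin et al. (2024) is the closest work and the source of our setting. We follow it in using an auxiliary iterate for the momentum, which it takes from Liu et al. (2020). We also follow it in charging the bias to increments of the adaptive learning rate; see also Wang et al. (2023). Our proofs do not invoke its lemmas.

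**High-Probability Bounds under Second Moments:** Jin et al. (2026a) showed that Adam's normalization lightens tails. With bounded variance, a fixed horizon $T$ and $\beta_2=1-1/T$, they bound the preconditioned gradient energy by $\mathcal O(\ln^6(1/s))$ with probability $1-s$. Jin et al. (2026b) obtain finite-horizon high-probability rates under generalized smoothness. We use the same logarithmic telescoping as Jin et al. (2026a), a standard device (e.g., Zou et al., 2019). Our object is the maximum over infinite time, and we determine its exact order. Chezhegov et al. (2024) show that an outlier can stall unclipped adaptive methods with polynomially small probability. That result concerns slow progress and is compatible with ours.

## 2 Preliminaries

### 2.1 Adam

**Algorithm 1 (Adam).** Fix $w_1\in\mathbb R^d$, $m_0=0$, $v_0=v\mathbf 1$ with $v>0$, $\beta_1\in[0,1)$ and $\mu>0$. For $t=1,2,\dots$, draw a stochastic gradient $g_t$ at $w_t$ and set
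$$v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=w_t-\frac{\eta_tm_t}{\sqrt{v_t}+\mu}.$$

Operations on vectors are coordinatewise, and we omit the coordinate index in statements about a single coordinate. We write $\mathscr F_t=\sigma(g_1,\dots,g_t)$, $\mathbb E_{t}=\mathbb E[\,\cdot\mid\mathscr F_t]$ and $G_t=\nabla f(w_t)$.

### 2.2 Assumptions

**Assumption 2.1 (Lower Bound).** There is $f^*\in\mathbb R$ with $f\ge f^*$.

**Assumption 2.2 ($L$-Smoothness).** The gradient $\nabla f$ is $L_f$-Lipschitz.

**Assumption 2.3 (ABC Inequality).** We have $\mathbb E_{t-1}g_t=G_t$ and
$$\mathbb E_{t-1}\|g_t\|^2\le A(f(w_t)-f^*)+B\|G_t\|^2+C .$$

Put $F=f-f^*+1$ and $F_t=F(w_t)$. The *peak* of a trajectory is
$$V:=\sup_{t\ge1}\sqrt{F_t}.$$
The standard inequality $\|\nabla f\|^2\le2L_f(f-f^*)$ gives the following facts.

**Property 1.** The function $\sqrt F$ is $\sqrt{L_f/2}$-Lipschitz, and $\sup_t\|G_t\|\le\sqrt{2L_f}\,V$. Moreover, $\mathbb E_{t-1}\|g_t\|^2\le K_0F_t$ with $K_0=1+A+2L_fB+C$.

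### 2.3 Hyperparameter Settings

Write $\theta_t=1-\beta_{2,t}$. Throughout,
$$\eta_t=t^{-1/2-\delta},\qquad \theta_1\in(0,1),\qquad \theta_t=t^{-\gamma}\ \ (t\ge2),\qquad 0<\delta\le\tfrac12,\qquad\gamma>\tfrac12-\delta .$$
We set $\alpha=\frac12+\delta$ and $\rho=\alpha-\frac\gamma2<1$, and define
$$p^*=\begin{cases}\infty,&\gamma\le1+2\delta,\\[2pt] \dfrac{2(\gamma-1)}{\gamma-1-2\delta},&\gamma>1+2\delta.\end{cases}$$
Note that $p^*>2$, and that $\rho$ has the sign of $1+2\delta-\gamma$.

The letters $K$ and $c$ denote positive deterministic constants that may change from line to line. They depend only on the hyperparameters, $d$, $L_f$, $K_0$ and $F_1$.

## 3 Theoretical Results

### 3.1 Non-Asymptotic Tail Bounds

**Theorem 3.1 (Tail of the Peak).** *Under Assumptions 2.1–2.3, there are constants $c,K,R_0$ such that, for all $R\ge R_0$,*
$$\mathbb P(V>R)\le\begin{cases}
\exp\big(-cR^{2/(1-2\delta)}\big),&\frac12-\delta<\gamma\le1-2\delta,\\[2pt]
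\exp\big(-cR^{4/(1+\gamma-2\delta)}\big),&1-2\delta<\gamma<1+2\delta,\\[2pt]
\exp\big(-cR^2/\ln R\big),&\gamma=1+2\delta,\\[2pt]
KR^{-p^*},&\gamma>1+2\delta.
\end{cases}\tag{1}$$
*For $\gamma>1$, the constants can be chosen independently of $\mu$.*

For example, take $\beta_{2,t}=1-1/t$. With probability at least $1-s$, the loss then satisfies $f(w_t)-f^*\le K\ln^{1-\delta}(e/s)$ simultaneously for all $t$. The dependence on the confidence level is sublogarithmic, with no clipping and no tuning to the problem.

**Theorem 3.2 (Matching Lower Bounds).** *Fix any hyperparameters as in Section 2, and let $f(w)=w^2/2$ on $\mathbb R$ with $w_1=0$. There is an oracle satisfying Assumption 2.3 for which $\mathbb P(\sup_t|G_t|>R)$ is at least the right side of (1), with other constants, for all large $R$. One oracle with i.i.d. samples serves the first three regimes. In the fourth, the noise is additive and independent, with variance one.*

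By Property 1, the two theorems identify the worst-case tails of both the peak and the largest gradient norm. In particular, $\mathbb E e^{cV^2}<\infty$ for every $c$ when $\gamma<1+2\delta$. At $\gamma=1+2\delta$, this expectation can be infinite for every $c>0$.

### 3.2 Asymptotic Convergence

**Theorem 3.3 (Exact Range of $L_p$ Convergence).**

*(a) Under Assumptions 2.1–2.3, $\lim_{t\to\infty}\mathbb E\|\nabla f(w_t)\|^p=0$ for every $0<p<p^*$.*

*(b) If $\gamma>1+2\delta$, there is a problem on $\mathbb R^2$ satisfying these assumptions, with independent additive noise of variance one, for which $\limsup_t\mathbb E\|\nabla f(w_t)\|^p$ is positive at $p=p^*$ and infinite for $p>p^*$.*

**Remark 1 (Adam vs SGD).** Run SGD on $w^2/2$ with i.i.d. additive noise that has finite variance and no higher moment. Each iterate is the sum of a multiple of the latest noise and an independent variable. Hence $\mathbb E|\nabla f(w_t)|^p=\infty$ for all $t\ge2$ and $p>2$. Adam improves on this for every schedule in Section 2.3, and its threshold $p^*$ decreases to the SGD value $2$ as $\gamma\to\infty$.

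## 4 Framework for Analyzing the Peak

This section states the main lemmas. Complete proofs are in the appendices.

### 4.1 Key Properties of the Normalized Steps

Define
$$D_t=\sqrt{v_t}+\mu,\qquad D'_t=\sqrt{(1-\theta_t)v_{t-1}}+\mu,\qquad \Delta_t=\frac1{D'_t}-\frac1{D_t}\ge0,$$
$$y_t=\frac{\sqrt{\theta_t}\,g_t}{D_t},\qquad a_t=\frac{\eta_tg_t}{D_t},\qquad W_t=v_t+\mu^2,\qquad P_t=\sqrt{v_t}\,D_t^2 .$$
The vector $D'_t$ is $\mathscr F_{t-1}$-measurable, and $-a_t$ is the step Adam would take without momentum. We have $|y_t|\le1$, and $a_t=t^{-\rho}y_t$ for $t\ge2$.

Let $\mu_0=\mu$ if $\gamma\le1$, and $\mu_0=(v\prod_t(1-\theta_t))^{1/2}>0$ if $\gamma>1$. Then $D_t\ge D'_t\ge\mu_0$ and $W_t\ge\mu_0^2$. The constants in our upper bounds involve $\mu$ only through $\mu_0$. Finally, put
$$\Gamma_k=\eta_{k+1}+\sum_{t>k}\eta_t(\eta_t+\theta_t).$$
Under our settings, $\Gamma_0<\infty$ and $\Gamma_k\downarrow0$.

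**Property 2.** In each coordinate,
$$D'_t\Delta_t\le|y_t|,\qquad \frac{\theta_tg_t^2}{2P_t}\le\Delta_t\le\frac{K\theta_tg_t^2}{P_{t-1}},\qquad\sum_{t>k}\eta_t\Delta_t\le\frac{\Gamma_k}{\mu_0}.$$

**Property 3.** In each coordinate,
$$y_t^2\le\frac{K\theta_tg_t^2}{W_{t-1}},\qquad y_t^2\le\ln\frac{W_t}{W_{t-1}}+K\theta_t .$$

Property 3 describes the feedback behind our results. A large normalized step raises $\ln W_t$, and a large $W_t$ makes the next large step unlikely.

### 4.2 Controlling the Momentum Term

Let $\hat a_t=\eta_tm_t/D_t=w_t-w_{t+1}$, with $\hat a_0=0$, and let $\bar\beta=(1+\beta_1)/2$.

**Property 4.** In each coordinate,
$$|\hat a_t|\le K\sum_{s\le t}\bar\beta^{\,t-s}|a_s|\le Kt^{-\rho},\qquad \frac{\theta_{t+1}m_t^2}{P_t}\le K\sum_{s\le t}\bar\beta^{\,t-s}\Delta_s .$$

The auxiliary iterate $u_t=w_t-\frac{\beta_1}{1-\beta_1}\hat a_{t-1}$ satisfies $u_1=w_1$ and
$$u_{t+1}-u_t=-a_t+\frac{\beta_1}{1-\beta_1}\Big(\frac{\eta_{t-1}}{D_{t-1}}-\frac{\eta_t}{D_t}\Big)m_{t-1},\tag{2}$$
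where the last term is zero for $t=1$.

### 4.3 Establishing a Stopped Descent Inequality

For $R\ge2$, define
$$\tau=\min\{t:F_t>R^2\},\qquad\sigma=\sqrt{K_0}\,R .$$
Then $\{V>R\}=\{\tau<\infty\}$. The event $\{t<\tau\}$ belongs to $\mathscr F_{t-1}$, and on it $\|G_t\|^2\le\mathbb E_{t-1}\|g_t\|^2\le\sigma^2$.

**Lemma 4.1 (Stopped Descent Inequality).** *Define, coordinatewise,*
$$r_t=\eta_t\Delta_t|m_{t-1}|+(\eta_t+\theta_t)|a_t|+a_t^2/\sigma,\qquad \tilde r_t=(r_t-\sigma\eta_t\Delta_t)^+ .$$
*For $0\le n<\tau$,*
$$F_{n+1}\le2F_1+\sum_{t\le n}\sum_{i=1}^d\big(-2G_{t,i}a_{t,i}+K\sigma r_{t,i}\big).\tag{3}$$
*In each coordinate and for every $k\ge0$,*
$$r_t\le K\big(|a_t|+a_t^2/\sigma\big),\qquad\sum_{k<t<\tau}\mathbb E_{t-1}\tilde r_t\le K\sigma\Gamma_k .\tag{4}$$

#### 4.3.1 Addressing the Bias: An Exponential Inequality

The usual treatment of $-G_{t,i}a_{t,i}$ produces sums of the conditional expectations $\mathbb E_{t-1}\Delta_t$. Even when a sum of nonnegative variables is bounded, the sum of their conditional expectations may have an exponential tail. This is too heavy for Theorem 3.1, so we use an inequality whose penalties are realized quantities. Let
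$$H(z)=\min\{|z|,z^2\}.$$

**Lemma 4.2 (Exponential Inequality under Arbitrary Shrinkage).** *Let $\mathbb E\zeta^2\le1$, $\bar\zeta=\mathbb E\zeta$ and $h\ge0$. Let $\omega\in[0,1]$ be a random variable that may depend on $\zeta$ in any way, and put $z=h(1-\omega)\zeta$. Then*
$$\mathbb E\exp\big(-\bar\zeta z-H(z)-h\omega\big)\le1 .$$

Related self-normalized inequalities hold for conditionally symmetric increments (de la Peña, 1999) and for increments that are heavy on one side (Bercu & Touati, 2008). Lemma 4.2 needs neither condition. It exploits the fact that, in a descent inequality, the stochastic gradient is multiplied by its own mean.

Lemmas 4.1 and 4.2 reduce the tail of $V$ to a question about the magnitudes of the steps.

**Lemma 4.3 (Reduction to Step Magnitudes).** *There are constants $c_0\in(0,1]$, $k_0\ge1$ and $R_0$ with the following property. For $R\ge R_0$, $k\ge k_0$ and $\ell\ge1$, put $\lambda=\ell/(c_0R)$ and*
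$$\mathcal A=\sum_{t\le k}\|a_t\|_1+\sum_{k<t<\tau}\sum_{i=1}^d\min\{|a_{t,i}|,\lambda a_{t,i}^2\}.$$
*Then $\mathbb P(V>R)\le2de^{-\ell}+\mathbb P(\mathcal A>c_0R)$.*

### 4.4 Deriving the Tail Bounds

**Lemma 4.4 (Cost of a Burst).** *Fix a coordinate, a number $\ell\ge1$, and a deterministic interval of times $I$, possibly infinite, with $\Theta=\sum_{t\in I}\theta_t<\infty$. With probability at least $1-e^{-\ell}$, the set $\{t\in I:t<\tau\}$ can be partitioned into $I'$ and $I''$ so that*
$$\sum_{t\in I'}y_t^2\le K\big(\Theta+\ln(R\ell)\big),\qquad\sum_{t\in I''}|y_t|\le K\sqrt{\ell\,\ln\Big(e+\frac{\min\{|I|,\ell\}}{\sqrt\ell}\Big)} .$$

The four regimes of (1) correspond to four ways of producing a spike, all constructed in Appendix D.

1. A *steady push* of $N$ ordinary steps has probability $e^{-\mathcal O(N)}$ and covers a distance of order $N^{1-\alpha}$.
2. A *burst* of $N$ geometrically growing stochastic gradients has probability $e^{-\mathcal O(N^2)}$ and covers $N^{1-\rho}$.
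3. When $\rho=0$, a *gradually accelerating burst* has probability $e^{-\mathcal O(k^2\ln k)}$ and covers $k\ln k$.
4. When $\rho<0$, a *single late outlier* suffices.

### 4.5 Establishing the $L_p$ Threshold

Lemma 4.1 yields $G_t\to0$ in probability. Theorem 3.1 then gives Theorem 3.3(a) by dominated convergence.

The converse needs more than Theorem 3.2, since spikes that occur at different times need not affect any single iterate. We construct a loss on which unlucky trajectories wait on a high plateau. A second coordinate acts as a clock and sends all of them down a steep slope at the same deterministic time.

## 5 Conclusion

We have determined the worst-case tail of Adam's largest spike under the ABC inequality, together with the exact range of $L_p$ convergence. The schedules with $\gamma\le1+2\delta$ are precisely those in our range for which every moment of the gradient converges on every problem. Our bounds are sharp in $R$, but we have not optimized their constants, including the dependence on $d$. We do not treat $\delta=0$ or $\gamma\le\frac12-\delta$.

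## References

- A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.
- B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.
- S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. arXiv:2406.04443, 2024.
- V. H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Ann. Probab.*, 1999.
- D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1973.
- D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 1971.
- S. Gadat and I. Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. *JMLR*, 2022.
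- M. He, Y. Liang, J. Liu and D. Xu. Convergence of Adam for non-convex objectives: relaxed hyperparameters and non-ergodic case. arXiv:2307.11782, 2023.
- R. Jin, X. Li, Y. Yu and B. Wang. A comprehensive framework for analyzing the convergence of Adam: bridging the gap with SGD. arXiv:2410.04458, 2024.
- R. Jin, Y. Liang and S. Zou. Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099, 2026a.
- R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou and Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026b.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- Y. Liu, Y. Gao and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.
- B. Wang, H. Zhang, Z.-M. Ma and W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. *COLT*, 2023.
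- F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.

## A Proofs of the Properties of the Normalized Steps and the Momentum

We repeatedly use two facts. First, $\sup_t\theta_t<1$. Second, each of $\sqrt{v_t/v_{t-1}}$, $D'_t/D_{t-1}$ and $D_t/D_{t-1}$ is at least $\sqrt{1-\theta_t}$.

### A.1 Proof of Property 2

Subadditivity of the square root gives $D_t-D'_t\le\sqrt{\theta_t}|g_t|$. Hence $D'_t\Delta_t=(D_t-D'_t)/D_t\le|y_t|$. The second claim follows from
$$\Delta_t=\frac{\theta_tg_t^2}{\big(\sqrt{v_t}+\sqrt{(1-\theta_t)v_{t-1}}\big)D_tD'_t}.$$
Finally, $D_{t-1}-D'_t\le\theta_tD_{t-1}$, so
$$0\le\frac1{D'_t}-\frac1{D_{t-1}}\le\frac{\theta_t}{D'_t}.\tag{5}$$
Thus $\Delta_t\le1/D_{t-1}-1/D_t+\theta_t/\mu_0$. Since $\eta_t$ decreases, summation by parts gives
$$\sum_{t=k+1}^n\eta_t\Big(\frac1{D_{t-1}}-\frac1{D_t}\Big)\le\frac{\eta_{k+1}}{\mu_0},$$
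which proves the third claim. ∎

### A.2 Proof of Property 3

We have $D_t^2\ge W_t\ge(1-\theta_t)W_{t-1}+\theta_tg_t^2$. This gives the first claim, and also
$$y_t^2\le1-\frac{(1-\theta_t)W_{t-1}}{W_t}\le\ln\frac{W_t}{W_{t-1}}-\ln(1-\theta_t).$$
The second claim follows because $-\ln(1-\theta_t)\le K\theta_t$. ∎

### A.3 Proof of Property 4

Since $\theta_t\to0$ and $\beta_1<\bar\beta$, for all $s\le t$ we have
$$\beta_1^{t-s}\max\Big\{\frac{D_s}{D_t},\frac{P_s}{P_t}\Big\}\le\beta_1^{t-s}\prod_{j=s+1}^t(1-\theta_j)^{-3/2}\le K\bar\beta^{\,t-s}.$$
The first claim now follows from $|m_t|\le\sum_{s\le t}\beta_1^{t-s}|g_s|$, $\eta_t\le\eta_s$ and $|a_s|\le Ks^{-\rho}$.

For the second, Jensen's inequality gives $m_t^2\le\sum_{s\le t}\beta_1^{t-s}g_s^2$. Combine this with $\theta_{t+1}\le K\theta_s$ and $\theta_sg_s^2/P_s\le2\Delta_s$. ∎

## B Lemmas in Probability Theory

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. The next lemma is a standard consequence; compare Freedman (1973).

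**Lemma B.1.** *Let $U_t\in[0,1]$ be $\mathscr F_t$-measurable, and let $\Lambda_t\ge0$ be $\mathscr F_{t-1}$-measurable. With probability at least $1-e^{-\ell}$,*
$$\sum_t\Lambda_tU_t\le\ell+\sum_t(e^{\Lambda_t}-1)\,\mathbb E_{t-1}U_t .$$

*Proof.* By convexity, $e^{\Lambda_tU_t}\le1+(e^{\Lambda_t}-1)U_t$. Hence $\exp\sum_{t\le n}[\Lambda_tU_t-(e^{\Lambda_t}-1)\mathbb E_{t-1}U_t]$ is a supermartingale. Apply Ville's inequality and let $n\to\infty$. ∎

### B.1 Proof of Lemma 4.2

Put $x=\bar\zeta\zeta$ and $h'=\min\{h,1\}$, and note that $|\bar\zeta|\le1$. We prove the pointwise bound
$$\exp\big(-\bar\zeta z-H(z)-h\omega\big)\le1+\frac{h'}2\big(\bar\zeta^2-2x+x^2\big).\tag{6}$$
This suffices, because $\mathbb Ex=\bar\zeta^2$ and $\mathbb Ex^2\le\bar\zeta^2$.

*Case $x\ge0$.* Let $x'=\min\{x,1\}$. The exponent is at most $-h[(1-\omega)x+\omega]\le-h'x'$. Moreover,
$$e^{-h'x'}\le1+\tfrac{h'}2\big((x')^2-2x'\big)\le1+\tfrac{h'}2(x^2-2x).$$

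*Case $x<0$ and $h\ge1$.* The exponent is at most $|\bar\zeta z|-H(z)$. This is nonpositive if $|z|>1$, and at most $\bar\zeta^2/4$ if $|z|\le1$. Since $e^{\bar\zeta^2/4}\le1+\bar\zeta^2/2$, (6) holds.

*Case $x<0$ and $h<1$.* We have $|\bar\zeta z|-H(z)\le\ln(1+|\bar\zeta z|)$. For $|z|>1$ the left side is nonpositive, and for $|z|\le1$ we use $\ln(1+u)\ge u-u^2/2$. Since $|\bar\zeta z|\le h|x|$, the left side of (6) is at most $1-hx$, and (6) holds. ∎

## C Proofs of the Main Lemmas and the Upper Bounds

The dependencies are as follows.

- Properties 1, 2 and 4 give Lemma 4.1.
- Lemmas 4.1, 4.2 and B.1 give Lemma 4.3.
- Property 3 and Lemma B.1 give Lemma 4.4.
- Lemmas 4.3, 4.4 and B.1 give Theorem 3.1.
- Theorem 3.1 and Lemma 4.1 give Theorem 3.3(a).

### C.1 Proof of Lemma 4.1

We have $\|u_t-w_t\|\le K\|\hat a_{t-1}\|$ and $\|u_{t+1}-u_t\|\le K(\|\hat a_t\|+\|\hat a_{t-1}\|)$. Smoothness therefore gives
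$$F(u_{t+1})-F(u_t)\le G_t^\top(u_{t+1}-u_t)+K\big(\|\hat a_t\|^2+\|\hat a_{t-1}\|^2\big).\tag{7}$$
For $t\ge2$, we have $1-\eta_t/\eta_{t-1}\le1/t\le\eta_t$. Together with (5), this yields
$$\Big|\frac{\eta_{t-1}}{D_{t-1}}-\frac{\eta_t}{D_t}\Big|\le K(\eta_t+\theta_t)\frac{\eta_{t-1}}{D_{t-1}}+\eta_t\Delta_t .$$
By (2), in each coordinate and for $t<\tau$,
$$G_t(u_{t+1}-u_t)\le-G_ta_t+K\sigma\big(\eta_t\Delta_t|m_{t-1}|+(\eta_t+\theta_t)|\hat a_{t-1}|\big).$$
Property 4, the Cauchy–Schwarz inequality and an exchange of summations give
$$\sum_{t\le n}\hat a_t^2\le K\sum_{t\le n}a_t^2,\qquad\sum_{t\le n}(\eta_t+\theta_t)|\hat a_{t-1}|\le K\sum_{t\le n}(\eta_t+\theta_t)|a_t|.$$
Since $\sqrt F$ is Lipschitz, $F_{n+1}\le2F(u_{n+1})+K\|\hat a_n\|^2$. Summing (7) now proves (3).

For $t\ge2$, Properties 2 and 4 give
$$\eta_t\Delta_t|m_{t-1}|\le|y_t|\frac{\eta_t|m_{t-1}|}{D'_t}\le K|y_t||\hat a_{t-1}|\le Kt^{-\rho}|y_t|=K|a_t|.$$
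The left side vanishes for $t=1$. This proves the first part of (4).

For the second part, use $(|m_{t-1}|-\sigma)^+\le m_{t-1}^2/\sigma$ and $|a_t|\le\eta_t|g_t|/\mu_0$. On $\{t<\tau\}$, Properties 2 and 4 give
$$\mathbb E_{t-1}\tilde r_t\le K\sigma\eta_t\Big(\frac{\theta_tm_{t-1}^2}{P_{t-1}}+\eta_t+\theta_t\Big)\le K\sigma\eta_t\Big(\sum_{s<t}\bar\beta^{\,t-s}\Delta_s+\eta_t+\theta_t\Big).$$
In the double sum $\sum_{t>k}\eta_t\sum_{s<t}\bar\beta^{\,t-s}\Delta_s$, the terms with $s\le k$ contribute at most $K\eta_{k+1}$, because $\Delta_s\le1/\mu_0$. The others contribute at most $K\sum_{s>k}\eta_s\Delta_s\le K\Gamma_k$. ∎

### C.2 Proof of Lemma 4.3

In this proof, $K$ does not depend on $c_0$, $k$, $\ell$ or $R$.

Fix a coordinate. On $\{t<\tau\}$, apply Lemma 4.2 conditionally on $\mathscr F_{t-1}$, with
$$\zeta=g_t/\sigma,\qquad h=\lambda\sigma\eta_t/D'_t,\qquad\omega=D'_t\Delta_t=1-D'_t/D_t .$$
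Then $z=\lambda a_t$ and $h\omega=\lambda\sigma\eta_t\Delta_t$. Hence
$$\exp\sum_{k<t\le n,\ t<\tau}\big(-\lambda G_ta_t/\sigma-H(\lambda a_t)-\lambda\sigma\eta_t\Delta_t\big)$$
is a supermartingale in $n$. Note that $H(\lambda a)/\lambda=\min\{|a|,\lambda a^2\}$ and $\ell/\lambda=c_0R$. By Ville's inequality and Property 2, with probability at least $1-e^{-\ell}$,
$$-\sum_{k<t\le n}G_ta_t\le\sigma(c_0R+\mathcal A)+K\sigma^2\Gamma_k\qquad\text{for all }n<\tau.\tag{8}$$

Next apply Lemma B.1 with $\Lambda_t=\mathbb I_{[k<t<\tau]}$ and $U_t=\min\{1,\lambda\tilde r_t\}$. By (4), with probability at least $1-e^{-\ell}$,
$$\sum_{k<t<\tau}\min\{1/\lambda,\tilde r_t\}\le c_0R+K\sigma\Gamma_k.\tag{9}$$

Suppose that (8) and (9) hold in every coordinate and that $\mathcal A\le c_0R$. We show that $\tau=\infty$.

For $t<\tau$, the definition of $\mathcal A$ gives $|a_t|\le\max\{c_0R,1/\lambda\}\le\sigma$. Hence $r_t\le K|a_t|$ by (4). If $\tilde r_t>1/\lambda$, then $\lambda|a_t|>1/K$, and so $\tilde r_t\le K\min\{|a_t|,\lambda a_t^2\}$. Together with (9), Property 2 and $r_t\le\tilde r_t+\sigma\eta_t\Delta_t$, this gives
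$$\sum_{k<t<\tau}r_t\le K(c_0R+\sigma\Gamma_k).$$
The terms of (3) with $t\le k$ sum to at most $K\sigma\mathcal A$. Consequently,
$$F_{n+1}\le2F_1+K(c_0+\Gamma_k)R^2\qquad\text{for all }n<\tau .$$
Choose $c_0$, $k_0$ and $R_0$ so that $K(c_0+\Gamma_{k_0})\le\frac12$ and $R_0^2\ge4F_1$. If $\tau$ were finite, taking $n=\tau-1$ would give $F_\tau\le R^2$, a contradiction. ∎

### C.3 Proof of Lemma 4.4

By Property 3, there is a constant $K_1$ with $\mathbb E_{t-1}y_t^2\le K_1\theta_t\sigma^2/W_{t-1}$ on $\{t<\tau\}$. Put
$$J=K_1\ell\sigma^2(1+\Theta),\qquad\Lambda_t=\mathbb I_{[t\in I,\ t<\tau]}\ln^+\frac{W_{t-1}}J,\qquad U_t=\min\{1,\ell y_t^2\}.$$
Since $e^{\Lambda_t}-1\le W_{t-1}/J$, we have $(e^{\Lambda_t}-1)\mathbb E_{t-1}U_t\le\theta_t/(1+\Theta)$ for $t\in I$. By Lemma B.1, with probability at least $1-e^{-\ell}$,
$$\sum_t\Lambda_t\min\{1,\ell y_t^2\}\le\ell+1\le2\ell.\tag{10}$$
We work on this event and consider only times $t\in I$ with $t<\tau$.

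Let $Q_t=\sum_{s\in I,\,s<t}y_s^2$. Property 3 gives $Q_t\le\ln(W_{t-1}/\mu_0^2)+K\Theta$. Hence
$$\Lambda_t\ge Q_t-\bar Q,\qquad\text{where }\ \bar Q:=K\Theta+\ln^+(J/\mu_0^2)\le K\big(\Theta+\ln(R\ell)\big).$$
The times with $Q_t\le\bar Q+1$ form an initial segment, on which $\sum y_t^2\le\bar Q+2$. At all later times, $\Lambda_t\ge1$. By (10), the later times with $\ell y_t^2\le1$ therefore contribute at most $2$ to $\sum y_t^2$. Let $I'$ consist of these two groups. The first bound follows.

Let $I''$ consist of the remaining times $t_1<\dots<t_N$. They satisfy
$$\Lambda_{t_j}\ge1+\sum_{m<j}y_{t_m}^2\ge\max\Big\{1,\sum_{m\le j}y_{t_m}^2\Big\}.$$
Summing over $j$ and using (10), we obtain
$$N\le2\min\{|I|,\ell\},\qquad\sum_{m=1}^N(N-m+1)\,y_{t_m}^2\le2\ell .$$
The indices with $N-m+1\le\lceil\sqrt\ell\,\rceil$ contribute at most $2\sqrt\ell$ to $\sum_m|y_{t_m}|$. By the Cauchy–Schwarz inequality, the others contribute at most
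$$\Big(2\ell\sum_{\lceil\sqrt\ell\,\rceil<j\le N}\frac1j\Big)^{1/2}\le\Big(2\ell\,\ln^+\frac N{\sqrt\ell}\Big)^{1/2}.$$
This proves the second bound. ∎

### C.4 Proof of Theorem 3.1

We apply Lemma 4.3 with $R$ large. In Cases 1 and 2 we take $k=k_0$, so that $\sum_{t\le k}\|a_t\|_1\le K$. In these two cases, $K$ does not depend on the small constant $\epsilon\in(0,c_0]$.

**Case 1: $\gamma=1+2\delta$.** Here $\rho=0$ and $\sum_t\theta_t<\infty$. Let $\ell=\epsilon R^2/\ln R$, and apply Lemma 4.4 to $I=\{t>k_0\}$ in each coordinate. With probability at least $1-de^{-\ell}$,
$$\mathcal A\le K\big(1+\lambda\ln(R\ell)+\sqrt{\ell\ln(e+\ell)}\big)\le K(1+\sqrt\epsilon\,R).$$
For small $\epsilon$ and large $R$, this is at most $c_0R$. Hence $\mathbb P(V>R)\le3de^{-\ell}$, which gives the third line of (1).

**Case 2: $\gamma<1+2\delta$.** Here $0<\rho<1$. Put
$$\nu=\max\Big\{1-\alpha,\frac{1-\rho}2\Big\}\in\Big(0,\frac12\Big),\qquad\ell=(\epsilon R)^{1/\nu}.$$
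The exponent of $R$ in the first two lines of (1) equals $1/\nu$. We have $\lambda\le\ell^{1-\nu}$, and $R\le\ell$ for large $R$.

For $j\ge0$ and $n=2^j$, apply Lemma 4.4 to the block $[n,2n)$ with $\ell_j=\ell+j$ in place of $\ell$. The conclusions hold for all blocks and coordinates with probability at least $1-2de^{-\ell}$. On such a block, $|a_t|\le Kn^{-\rho}|y_t|$ and $\Theta\le Kn^{1-\gamma}$. Since $2\rho+\gamma=2\alpha$, we get
$$\sum_{t\in I'}a_t^2\le K\big(n^{1-2\alpha}+n^{-2\rho}\ln\max\{n,\ell\}\big).$$
We bound the contributions to $\mathcal A$ in four parts. All sums over $n$ run over powers of two.

*The sets $I'$ with $n\le\ell$.* Use $\sum_{I'}|a_t|\le(n\sum_{I'}a_t^2)^{1/2}$. The contribution is at most
$$K\sum_{n\le\ell}\big(n^{1-\alpha}+n^{1/2-\rho}\sqrt{\ln\ell}\,\big)\le K\ell^\nu,$$
because $1-\alpha\le\nu$ and $(\frac12-\rho)^+<\frac{1-\rho}2\le\nu$.

*The sets $I'$ with $n>\ell$.* Use $\lambda\sum_{I'}a_t^2$. The contribution is at most
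$$K\ell^{1-\nu}\big(\ell^{1-2\alpha}+\ell^{-2\rho}\ln\ell\big)\le K\ell^\nu,$$
because $2-2\alpha\le2\nu$ and $1-2\rho<2\nu$.

*The sets $I''$ with $n\le\sqrt\ell$.* Use $|y_t|\le1$. The contribution is at most $K\sum_{n\le\sqrt\ell}n^{1-\rho}\le K\ell^{(1-\rho)/2}$.

*The sets $I''$ with $n>\sqrt\ell$.* Write $x=n/\sqrt\ell>1$. Then $\ell_j\le2\ell\ln(ex)$, so the block contributes at most
$$Kn^{-\rho}\sqrt{\ell_j\ln(e+x)}\le K\ell^{(1-\rho)/2}x^{-\rho}\ln(ex).$$
The values of $x$ grow geometrically and $\rho>0$, so these bounds sum to at most $K\ell^{(1-\rho)/2}$.

Altogether, $\mathcal A\le K\ell^\nu=K\epsilon R$, which is at most $c_0R$ for small $\epsilon$. Hence $\mathbb P(V>R)\le4de^{-\ell}$, which gives the first two lines of (1).

**Case 3: $\gamma>1+2\delta$.** Put $\kappa=-\rho>0$, so that
$$p^*=2+\frac{2\delta}\kappa=\frac{\gamma-1}\kappa .$$
We separate small and large steps, as in the truncation method of Fuk & Nagaev (1971). Choose
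$$k=\lfloor R^{1/(2+2\kappa)}\rfloor,\qquad\ell=p^*\ln R,\qquad c_1=\frac\delta{2+2\kappa},\qquad\epsilon=\frac{c_0c_1}{4p^*}.$$
The first sum in $\mathcal A$ is at most $Kk^{1+\kappa}\le K\sqrt R$.

*Small steps.* Let
$$U_t=\frac{\mathbb I_{[k<t<\tau,\ \|a_t\|_1\le\epsilon R]}}{\epsilon R}\sum_i\min\{|a_{t,i}|,\lambda a_{t,i}^2\}\in[0,1].$$
For large $R$,
$$\sum_t\mathbb E_{t-1}U_t\le\frac{K\lambda\sigma^2}{\epsilon R}\sum_{t>k}\eta_t^2\le Kk^{-2\delta}\ln R\le R^{-c_1}.$$
Apply Lemma B.1 with $\Lambda_t=c_1\ln R$. With probability at least $1-R^{-p^*}$,
$$\epsilon R\sum_tU_t\le\epsilon R\,\frac{\ell+1}{c_1\ln R}\le\frac{c_0R}2 .$$
On this event, $\mathcal A\le c_0R$ unless $\|a_t\|_1>\epsilon R$ for some $k<t<\tau$.

*Large steps.* Such a step requires $dt^\kappa>\epsilon R$. Let $M(R)=\mathbb E[\min\{V,R\}^2]\ge1$. By Property 1,
$$\mathbb E\big[\|a_t\|_1^2\,\mathbb I_{[t<\tau]}\big]\le K\eta_t^2M(R).$$
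By Chebyshev's inequality, the probability of a large step is therefore at most
$$KR^{-2}M(R)\sum_{t>(\epsilon R/d)^{1/\kappa}}\eta_t^2\le KR^{-p^*}M(R).$$
Lemma 4.3 now gives, for all large $R$,
$$\mathbb P(V>R)\le KR^{-p^*}M(R).\tag{11}$$

*Bounding $M$.* Since $p^*>2$, we can choose $R_1$ so that (11) holds for $R\ge R_1$ and $\int_{R_1}^\infty2Kx^{1-p^*}dx\le\frac12$. The function $M$ is nondecreasing, so
$$M(R)=\int_0^R2x\,\mathbb P(V>x)\,dx\le R_1^2+\tfrac12M(R).$$
Hence $M(R)\le2R_1^2$, and (11) gives the last line of (1). ∎

### C.5 Proof of Theorem 3.3(a)

In each coordinate, $a_t=\eta_tg_t/D'_t-\eta_t\Delta_tg_t$. Use Young's inequality, the Cauchy–Schwarz inequality and $D'_t\Delta_t\le1$. On $\{t<\tau\}$, they give
$$\mathbb E_{t-1}[-2G_ta_t]\le-\frac{\eta_tG_t^2}{D'_t}+\eta_tD'_t\big(\mathbb E_{t-1}[\Delta_t|g_t|]\big)^2\le-\frac{\eta_tG_t^2}{D'_t}+\sigma^2\eta_t\mathbb E_{t-1}\Delta_t .$$
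Take expectations in (3) at time $\min\{n,\tau-1\}$, where all terms are bounded, and let $n\to\infty$. By (4) and Property 2,
$$\mathbb E\sum_{t<\tau}\sum_i\frac{\eta_tG_{t,i}^2}{D'_{t,i}}\le2F_1+K\sigma^2\Gamma_0<\infty .$$
By Theorem 3.1, almost surely $\tau=\infty$ for some integer $R$. Hence
$$\sum_t\frac{\eta_t\|G_t\|^2}{\|D'_t\|_\infty}<\infty\quad\text{a.s.}\tag{12}$$
Theorem 3.1 also gives $\mathbb EV^2<\infty$. Thus $\mathbb E\|g_t\|^2$, $\mathbb E\|m_t\|$ and $\mathbb E\|D'_t\|_\infty$ are bounded uniformly in $t$.

Fix $\epsilon>0$. For large $t$, choose a deterministic interval $I_t$ starting at $t$ with $\epsilon\le\sum_{s\in I_t}\eta_s\le2\epsilon$. By smoothness,
$$\epsilon\|G_t\|\le\sum_{s\in I_t}\eta_s\|G_s\|+2\epsilon L_f\sum_{s\in I_t}\|\hat a_s\|.$$
The last term has expectation at most $K\epsilon^2$. The first term on the right is at most
$$\Big(\sum_{s\ge t}\frac{\eta_s\|G_s\|^2}{\|D'_s\|_\infty}\Big)^{1/2}\Big(\sum_{s\in I_t}\eta_s\|D'_s\|_\infty\Big)^{1/2}.$$
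The first factor tends to zero almost surely by (12), and the second is bounded in $L_2$. So $\sum_{s\in I_t}\eta_s\|G_s\|\to0$ in probability. This sum is dominated by $K\epsilon V$, so it also tends to zero in $L_1$.

It follows that $\limsup_t\mathbb E\|G_t\|\le K\epsilon$. Since $\epsilon$ is arbitrary, $G_t\to0$ in $L_1$ and in probability. For $p<p^*$, the bound $\|G_t\|^p\le(2L_f)^{p/2}V^p$ is integrable by Theorem 3.1. Dominated convergence completes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3.2

Here $G_t=w_t$ and $w_1=0$. For $\gamma\le1+2\delta$, we use the oracle
$$g_t=w_t+(1+|w_t|)\xi_t,$$
where the $\xi_t$ are i.i.d. with density $\frac32(1+|x|)^{-4}$. They have mean zero and variance one. Hence Assumption 2.3 holds with $(A,B,C)=(0,3,2)$.

**A steady push.** With probability at least $e^{-KN}$, we have $\xi_t\in[-3,-2]$ for all $t\le N$. On this event, induction shows that $w_t$ is nonnegative and increasing, and that
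$$1+w_t\le-g_t\le3(1+w_t).$$
Hence $-m_t\ge(1-\beta_1)(1+w_t)$ and $D_t\le K(1+w_t)$. It follows that $w_{t+1}-w_t\ge c\eta_t$, so $w_{N+1}\ge cN^{1-\alpha}$. In the first regime $\alpha<1$, and $N=\lceil KR^{1/(1-\alpha)}\rceil$ gives the claim.

**Bursts.** Let $N\ge2$ and $q_1,\dots,q_N\in[1/N,1]$. Define
$$S_t=\prod_{s\le t}(1+q_s^2),\qquad x_t=q_t\sqrt{S_{t-1}/\theta_t},\qquad E=\{x_t\le-g_t\le2x_t\text{ for all }t\le N\},$$
with $S_0=1$. On $E$,
$$v_t\le v+4\sum_{s\le t}(S_s-S_{s-1})\le v+8S_{t-1},\qquad-m_t\ge(1-\beta_1)x_t .$$
Therefore
$$w_{N+1}\ge c\sum_{t\le N}t^{-\rho}q_t\quad\text{on }E.\tag{13}$$

The conditional density of $g_t$ at $x$ is at least $(1+|w_t|)^{-1}(2+|x|)^{-4}$. Since $\rho\ge0$, Property 4 gives $|w_t|\le KN$ for $t\le N$. Also $1/N\le x_t\le KN^{\gamma/2}\sqrt{S_t}$. Thus the $t$-th constraint in $E$ has conditional probability at least $N^{-K}S_t^{-2}$. Using $\ln S_t\le\sum_{s\le t}q_s^2$, we obtain
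$$\mathbb P(E)\ge\exp\Big(-KN\ln N-2\sum_{t\le N}(N-t+1)q_t^2\Big).\tag{14}$$

In the second regime, take $q_t=1$. By (13) and (14), $w_{N+1}\ge cN^{1-\rho}$ with probability at least $e^{-KN^2}$. This gives the claim, since $2/(1-\rho)=4/(1+\gamma-2\delta)$.

In the third regime, $\rho=0$. Take $N=k^2$ and $q_t=\min\{1,k/(N-t+1)\}$. Then $w_{N+1}\ge ck\ln k$ with probability at least $e^{-Kk^2\ln k}$. The choice $k=\lceil KR/\ln R\rceil$ gives the claim.

**A single outlier.** Let $\gamma>1+2\delta$ and $\kappa=-\rho$. Use $g_t=w_t+\xi_t$ with independent noises
$$\mathbb P(\xi_t=\theta_t^{-1/2})=\mathbb P(\xi_t=-\theta_t^{-1/2})=\theta_t/2,\qquad\mathbb P(\xi_t=0)=1-\theta_t.\tag{15}$$
These have mean zero and variance one.

Let $E_t$ be the event that $\xi_t<0$ and $\xi_s=0$ for all $s\ne t$. These events are disjoint, and $\mathbb P(E_t)\ge c\theta_t$ because $\prod_s(1-\theta_s)>0$. On $E_t$ with $t\ge2$, we have $w_t=0$ and $v_t\le v+1$. Hence
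$$w_{t+1}\ge c_2t^\kappa,\qquad c_2:=\frac{1-\beta_1}{\sqrt{v+1}+\mu}.\tag{16}$$
Consequently,
$$\mathbb P\Big(\sup_t|w_t|>R\Big)\ge c\sum_{t>(R/c_2)^{1/\kappa}}t^{-\gamma}\ge cR^{-(\gamma-1)/\kappa}=cR^{-p^*}.$$
This proves the claim in the fourth regime. ∎

### D.2 Proof of Theorem 3.3(b)

**The loss.** Keep $\kappa$ and $c_2$ from (16), and put $b=2^\kappa/(c_2\mu)>1$. Choose integers $n_j\ge2$ that grow so fast that the numbers $R_j=c_2n_j^\kappa$ satisfy $R_{j+1}>4bR_j$. Fix three smooth functions:

- $\psi:\mathbb R\to[0,1]$ equals $1$ on $[1,b]$ and vanishes outside $[\frac12,2b]$.
- $\chi:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,0]$ and $0$ on $[3,\infty)$, and has $\chi'=-\frac12$ on $[1,2]$.
- $\phi(z)=\ln(1+e^{-z})$.

Let $(\bar z_t)$ be the increasing sequence produced by noiseless one-dimensional Adam on $\phi$, started at $0$. Put $Z_j=\bar z_{2n_j+1}$ and
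$$f(x,z)=\phi(z)+\sum_{j\ge1}R_j^2\,\psi\Big(\frac x{R_j}\Big)\chi\Big(\frac{z-Z_j}{R_j}\Big).$$
The summands have disjoint supports and uniformly bounded Hessians. Thus $f\ge0$ and $\nabla f$ is Lipschitz. Start at $w_1=(0,0)$, and use $g_t=\nabla f(w_t)+(\xi_t,0)$ with the noise (15). Assumptions 2.1–2.3 hold.

Fix $j$ and $t\in[n_j,2n_j]$, and work on the event $E_t$. Write $w_s=(x_s,z_s)$.

**The first coordinate stays on a plateau.** We have $x_s=0$ for $s\le t$. As in (16), $x_{t+1}\ge c_2t^\kappa\ge R_j$. As long as $\partial_xf$ vanishes along the trajectory, $x_s$ is nondecreasing and bounded by
$$\frac{\eta_t}\mu\sum_{s\ge t}(1-\beta_1)\beta_1^{s-t}\theta_t^{-1/2}=\frac{t^\kappa}\mu\le bR_j .$$
Since $\partial_xf=0$ whenever $x\in[R_j,bR_j]$, induction gives $x_s\in[R_j,bR_j]$ for all $s>t$.

**The second coordinate is a clock.** Let
$$\phi_j(z)=\phi(z)+R_j^2\,\chi\big((z-Z_j)/R_j\big).$$
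For $s>t$, we have $\partial_zf(w_s)=\phi_j'(z_s)$. For $s\le t$, we have $z_s=\bar z_s\le Z_j$, so again $\partial_zf(w_s)=\phi'(z_s)=\phi_j'(z_s)$. Adam acts coordinatewise, so $(z_s)$ is the noiseless run on $\phi_j$. In particular, it is the same deterministic sequence for every $t\in[n_j,2n_j]$.

The derivative $\phi_j'$ is continuous, bounded and strictly negative. Hence this run is increasing, and its denominators $D_s$ are bounded. If it had a finite limit, its increments would be at least a positive multiple of $\eta_s$, contradicting $\sum_s\eta_s=\infty$. Therefore $z_s\to\infty$.

The run is at $Z_j$ at time $2n_j+1$. Its later increments are at most $\eta_s\sup|\phi_j'|/\mu$, which is at most $R_j$ for large $j$. So there is a deterministic time $T_j>2n_j$ with $z_{T_j}\in[Z_j+R_j,Z_j+2R_j]$. At this time, $|\partial_zf(w_{T_j})|\ge R_j/2$.

**Conclusion.** This holds on all of $\bigcup_{t=n_j}^{2n_j}E_t$, an event of probability at least $cn_j^{1-\gamma}\ge cR_j^{-p^*}$. Hence, for large $j$,
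$$\mathbb E\|\nabla f(w_{T_j})\|^p\ge c\,2^{-p}R_j^{\,p-p^*}.$$
Since $R_j\to\infty$ and $T_j\to\infty$, the limit superior is positive for $p=p^*$ and infinite for $p>p^*$. ∎
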